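# A Short Proof of Empirical Bayes FCR Control for the Mixed Prior Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao (2009) constructed empirical Bayes intervals for selected normal means whose prior mixes a point mass at zero with a normal distribution. The main theorem of that paper says that, under an equicontinuity condition, these intervals control the Bayes false coverage rate (FCR) asymptotically. I give a short, self-contained proof under the same hypotheses. With probability tending to one, every empirical Bayes interval contains an oracle interval with a non-random threshold, and the Bayes FCR of the oracle intervals can be computed exactly.

**Keywords:** Empirical Bayes, False Coverage Rate, Mixture Prior, Selected Parameters.

## 1. Introduction

Intervals reported only for parameters chosen after looking at the data may cover less often than their nominal level suggests. Benjamini and Yekutieli (2005) proposed to control the FCR, the expected fraction of reported intervals that miss their targets. Zhao and Hwang (2012), in work dating from 2008, averaged this quantity over a prior and called the result the Bayes FCR.

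For a prior with an atom at zero, Qiu and Hwang (2007) obtained simultaneous intervals for selected means. Zhao (2009) studied the Bayes FCR in the same model, building on the decision approach of Casella and Hwang (1983), He (1992), and Hwang, Qiu, and Zhao (2009). Zhao and Sarkar (2015) developed the decision approach further for zero-inflated priors.

The main result of Zhao (2009), Theorem 4.1, shows that FCR control survives estimation of the prior. The original proof, which is the only one I know, begins with a long lemma on the posterior null probabilities. It then splits a bound on the FCR into three terms and estimates each, using perturbed normal tail probabilities and the growth of Gaussian maxima.

In this paper, I compare the intervals as sets, so that no coverage probability of an estimated interval has to be calculated. There are two observations. First, Zhao's intervals contain a logarithmic correction, which the original proof discards. It leaves enough room to absorb the errors in all the centers at once. Second, whenever the estimated rule excludes zero, so does an oracle rule with a slightly larger error budget. One elementary estimate shows that both statements hold with probability tending to one.

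The posterior calculation behind Theorem 3.1 below is Zhao's, as is the idea of weighing the estimation error against the largest observation. Both are worked out here in full. Comparing a plug-in rule with an oracle is a familiar device in multiple testing; see, for example, Sun and Cai (2007). The contribution here is the set inclusion (A.3), which replaces the three-term analysis.

Section 2 describes the model and the intervals. Section 3 treats a known prior, and section 4 states the main theorem. Section 5 compares the two arguments. All proofs are in section A.1.

## 2. The Normal-Mixture Model

### 2.1. Assumptions

Let $(\theta_i,X_i)$, $i=1,\dots,p$, be independent pairs with

$$X_i\mid\theta_i\sim N(\theta_i,\sigma^2),\qquad \theta_i\sim\pi_0\delta_0+\pi_1N(0,\tau^2),\qquad \pi_1=1-\pi_0. \tag{1}$$

Here $\delta_0$ is the unit mass at zero, $\sigma>0$ is known, and the hyper-parameter $\eta=(\tau^2,\pi_0)$ lies in $H=(0,\infty)\times(0,1)$. Put $M=\tau^2/(\tau^2+\sigma^2)$. Given $X=(X_1,\dots,X_p)$ and $\theta_i\ne0$, the law of $\theta_i$ is $N(MX_i,M\sigma^2)$. By Bayes' formula,

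$$\pi_i^0:=P(\theta_i=0\mid X)=\frac{1}{1+\exp\{a+MX_i^2/(2\sigma^2)\}},\qquad a=\log\frac{\pi_1\sqrt{1-M}}{\pi_0}. \tag{2}$$

For each $p$, a selection rule is any measurable choice of a set $\mathcal R=\mathcal R(X)\subseteq\{1,\dots,p\}$. Write $R=\#\mathcal R$. The Bayes FCR of data-dependent sets $C_1,\dots,C_p$ is

$$FCR_\pi(C)=E\Big[\frac1{R\vee1}\sum_{i\in\mathcal R}I(\theta_i\notin C_i)\Big], \tag{3}$$

where the expectation is over both $\theta$ and $X$.

### 2.2. Bayes and Oracle Intervals

Fix $q\in(0,1)$. Let $Z$ be standard normal, and define $z$ by $P(|Z|>z)=q$. Put

$$h(M)=\sigma\sqrt{M(z^2-\log M)}.$$

Because $0<M<1$, we have the strict inequality

$$h(M)>\sigma z\sqrt M. \tag{4}$$

For a threshold $k\in[0,1]$, Zhao's Bayes interval is

$$CI_i^B(k)=\{t\ne0:|t-MX_i|<h(M)\}\ \cup\ \{0:\pi_i^0\ge k\}. \tag{5}$$

The last set is $\{0\}$ if $\pi_i^0\ge k$ and is empty otherwise. The word "interval" is kept although (5) may be disconnected. I call the following subset of (5) the *oracle interval*:

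$$O_i(k)=\{t\ne0:|t-MX_i|<\sigma z\sqrt M\}\ \cup\ \{0:\pi_i^0\ge k\}. \tag{6}$$

## 3. Choice of the Threshold

For $k\ge0$, define

$$f(p,\eta,k)=E_\eta\Big[\frac1{R\vee1}\sum_{i\in\mathcal R}\pi_i^0\big(I(\pi_i^0<k)-q\big)\Big],$$

where both the law of $X$ and $\pi_i^0$ are computed under $\eta$. As a function of $k$, this is nondecreasing, nonpositive at $0$, and left-continuous by monotone convergence. Hence the maximum

$$\kappa(p,\eta,\epsilon)=\max\{k\in[0,1]:f(p,\eta,k)\le\epsilon\} \tag{7}$$

exists for every $\epsilon\ge0$. Zhao's threshold is $k_2=\kappa(p,\eta,0)$.

**Theorem 3.1** *For any selection rule and any non-random $k\in[0,1]$,*

$$FCR_\pi(O(k))=qP(R>0)+f(p,\eta,k). \tag{8}$$

*In particular, $FCR_\pi(CI^B(k_2))\le qP(R>0)$.*

The last inequality is Theorem 3.1 of Zhao (2009).

## 4. Empirical Bayes Intervals

Let $m_j=p^{-1}\sum_iX_i^j$. The moment estimator $\hat\eta=(\hat\tau^2,1-\hat\pi_1)$ is given by

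$$\hat\pi_1=\frac{(m_2-\sigma^2)^2}{m_4/3+\sigma^4-2\sigma^2m_2},\qquad \hat\tau^2=\frac{m_2-\sigma^2}{\hat\pi_1}. \tag{9}$$

Substituting $\hat\eta$ for $\eta$ gives $\hat M$, $\hat a$, $\hat\pi_i^0$ and $\hat k_2=\kappa(p,\hat\eta,0)$. The empirical Bayes interval is

$$CI_i^{EB}=\{t\ne0:|t-\hat MX_i|<h(\hat M)\}\ \cup\ \{0:\hat\pi_i^0\ge\hat k_2\}. \tag{10}$$

If (9) does not define a point of $H$, any intervals may be reported.

**Theorem 4.1** (Zhao 2009) *Fix $\eta\in H$ and a selection rule for each $p$. Suppose that for every $\epsilon>0$ there are $\delta,N>0$ such that, for all $p>N$, $\eta'\in H$ and $k,k'>0$,*

$$\|\eta'-\eta\|^2+(k'-k)^2<\delta\quad\Longrightarrow\quad|f(p,\eta',k')-f(p,\eta,k)|<\epsilon. \tag{11}$$

*Then, under model (1),*

$$\limsup_{p\to\infty}FCR_\pi(CI^{EB})\le q.$$

Zhao verified (11) when the first $R$ parameters are selected and $R\to\infty$. This also has a short proof, which needs no growth condition on $R$.

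**Proposition 4.1** *Condition (11) holds whenever the sets $\mathcal R$ are non-random.*

## 5. Discussion

In the proof below, the Lipschitz property of the logistic function does the work of Zhao's Lemma A.1. The set inclusion does the work of the three error terms and their limiting arguments. A moment bound suffices for the largest observation.

The inclusion also settles a delicate point. In bounding the first error term, the original proof equates an expectation involving $\hat k_2$ with a value of $f$ at a threshold involving $\hat k_2$. The definition of $f$ gives such an identity only for a non-random threshold. Here (11) is applied separately at each outcome, and (8) is used only at the non-random threshold $\kappa(p,\eta,\epsilon)$.

Using the logarithmic correction costs no generality. Suppose that $h(\hat M)$ in (10) is replaced by $\sigma z\sqrt{\hat M}$. For $\epsilon<1-q$, replace $z$ in (6) by the smaller number $z'$ with $P(|Z|>z')=q+\epsilon$. This restores the strict gap between the two half-lengths and raises (8) by at most $\epsilon$, so the same proof applies.

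Like the original theorem, the result concerns a fixed $\eta\in H$. It makes no claim of uniformity as $\tau^2\to0$, where $\pi_0$ becomes unidentifiable.

## Supplementary Materials

### A.1. Proofs

**Proof of Theorem 3.1.** Separating the cases $\theta_i=0$ and $\theta_i\ne0$ gives

$$P(\theta_i\notin O_i(k)\mid X)=\pi_i^0I(\pi_i^0<k)+(1-\pi_i^0)q=q+\pi_i^0\big(I(\pi_i^0<k)-q\big).$$

Since $\mathcal R$ is a function of $X$, conditioning on $X$ in (3) yields (8). The last assertion follows from $O_i(k_2)\subseteq CI_i^B(k_2)$ and $f(p,\eta,k_2)\le0$. ∎

**Proof of Theorem 4.1.** Fix $\epsilon>0$, take $\delta$ and $N$ from (11), and let $p>N$. Put $k^*=\kappa(p,\eta,\epsilon)$, which is non-random. Let $G$ be the event that $\hat\eta\in H$ and that, for every $i\le p$,

$$|\hat M-M|\,|X_i|+\sigma z\sqrt M<h(\hat M), \tag{A.1}$$

$$\|\hat\eta-\eta\|^2+(\hat\pi_i^0-\pi_i^0)^2<\delta. \tag{A.2}$$

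*Step 1: on $G$,*

$$O_i(k^*)\subseteq CI_i^{EB}\quad\text{for every } i\le p. \tag{A.3}$$

For nonzero points, this follows from (A.1) and the triangle inequality.

For the point zero, suppose that $0\notin CI_i^{EB}$. Then $\hat\pi_i^0<\hat k_2$, so $f(p,\hat\eta,\hat\pi_i^0)\le0$ by monotonicity. Since (A.2) is strict, it remains true when $\pi_i^0$ is replaced by some slightly larger $k\in(\pi_i^0,1)$. Condition (11), with $\eta'=\hat\eta$ and $k'=\hat\pi_i^0$, gives $f(p,\eta,k)<\epsilon$. By (7), $k^*\ge k>\pi_i^0$, and hence $0\notin O_i(k^*)$.

*Step 2: $P(G)\to1$.*

We have $EX_i^2=\sigma^2+\pi_1\tau^2$ and $EX_i^4=3(\sigma^4+2\pi_1\sigma^2\tau^2+\pi_1\tau^4)$. At these values of $(m_2,m_4)$, the rational map (9) has positive denominators and returns $\eta$. The central limit theorem and the delta method therefore give $\hat\eta-\eta=O_P(p^{-1/2})$. In particular, $P(\hat\eta\in H)\to1$, and both $\hat M-M$ and $\hat a-a$ are $O_P(p^{-1/2})$.

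Let $T=1+\max_iX_i^2$. Since $\max_iX_i^8\le\sum_iX_i^8=O_P(p)$, we have $T=O_P(p^{1/4})$. Thus

$$|\hat M-M|\,T\to0\quad\text{in probability}. \tag{A.4}$$

As $|X_i|\le T$, the left side of (A.1) tends in probability to $\sigma z\sqrt M$, uniformly in $i$. The right side tends to $h(M)$, which is larger by (4). Next, the function $u\mapsto1/(1+e^u)$ is 1-Lipschitz, so (2) and (A.4) give

$$\max_i|\hat\pi_i^0-\pi_i^0|\le|\hat a-a|+\frac{|\hat M-M|\,T}{2\sigma^2}\to0\quad\text{in probability}.$$

Hence (A.1) and (A.2) hold for all $i$ simultaneously with probability tending to one.

*Conclusion.* The fraction of missed parameters in (3) is at most one, and it cannot increase when the sets are enlarged. By (A.3), (8) and (7),

$$FCR_\pi(CI^{EB})\le FCR_\pi(O(k^*))+P(G^c)\le q+\epsilon+P(G^c).$$

Let $p\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Proposition 4.1.** If $\mathcal R$ is empty, then $f=0$. Otherwise, write (2) as $\pi_i^0=\ell_\eta(X_i)$. All summands in $f$ have the same expectation, so

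$$f(p,\eta,k)=P_\eta(\theta_1=0,\ \pi_1^0<k)-q\pi_0=\pi_0\big\{P(\ell_\eta(\sigma Z)<k)-q\big\}.$$

This expression does not depend on $p$. The function $\ell_\eta(x)$ is continuous in $\eta$ and strictly decreasing in $|x|$, so $P(\ell_\eta(\sigma Z)=k)=0$. By dominated convergence, the expression is jointly continuous in $(\eta,k)$. It is also constant in $k$ for $k\ge1$. It is therefore uniformly continuous on $B\times[0,\infty)$, where $B\subset H$ is a closed disc centered at the true hyper-parameter. This gives (11). ∎
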